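\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,hyperref}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Dimension-free universal classical-quantum channel resolvability\\ at all R\'enyi orders above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuura, Hayashi, and Hsieh proved that a constant-composition codebook with a sufficiently expanding Schreier graph achieves resolvability in trace norm for every classical-quantum channel whose mutual information is below its rate, whatever the output dimension. We ask how far the norm can be strengthened. For a finite input alphabet and a rational input distribution $P$, we measure the error in the sandwiched Schatten $\alpha$-norm relative to the i.i.d.~output state $\sigma^{\otimes n}$, where $1<\alpha\le\infty$. No constant-composition codebook succeeds at a rate below $R_\alpha(W)=\sum_aP(a)\widetilde D_\alpha(W(a)\|\sigma)$. The spectral condition reaches this threshold for $\alpha\le2$. For $\alpha>2$, some expander codebooks fail at every rate below $\min\{2(1-1/\alpha)R_\alpha(W),H(P)\}$.

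Our main result is that the threshold is nevertheless universally achievable. For each rate $R$, one sequence of codebooks has vanishing error for every order $\alpha$ and every channel $W$ with $R_\alpha(W)\le R$, including channels with infinite-dimensional output. At $\alpha=\infty$, this is an operator covering lemma with the optimal rate in which neither the codebook nor the error bound depends on the channel or its dimension. The main tool is a code that remains list recoverable when the lists are replaced by noncommuting tests on an entangled state. We also obtain fully universal private codes whose secrecy holds as an operator inequality.
\end{abstract}
\maketitle

\section{Introduction}
A universal code has to work for a whole class of channels without knowing which one is in use. For classical-quantum (c-q) channels, universal message transmission was established in Ref.~\cite{Hayashi2009}, and a private version with a random encoder in Ref.~\cite{Datta2010}. Privacy rests on channel resolvability~\cite{Han1993}, the task of reproducing a prescribed channel output from a small codebook. Matsuura, Hayashi, and Hsieh~\cite{MHH} showed that a fixed codebook can solve this task universally. If the associated Schreier graph has a nearly optimal spectral gap, the output is close in trace norm to its target for every channel whose mutual information is below the rate. Their bound does not involve the output dimension.

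The trace norm controls probabilities only up to an additive error, so it says nothing about rare observations of an eavesdropper. A stronger requirement is that the error in the probability of every event be small compared with the probability of that event under the i.i.d.~output state. This is an operator inequality. It is the endpoint $\alpha=\infty$ of the scale of weighted Schatten norms whose range $1\le\alpha\le2$ underlies the proof in Ref.~\cite{MHH}. Does universality, with its independence of the dimension, survive along the whole scale, and at what rate?

Earlier work on these stronger criteria treats one channel at a time. For classical channels, Yu and Tan~\cite{YuTan} found the optimal rate for R\'enyi orders up to two and for order infinity, and Yu~\cite{Yu2024} treated the remaining orders. For finite-dimensional c-q channels and $2\le\alpha<\infty$, Li, Qiu, and Zhang~\cite{LQZ} determined the exponent of the divergence averaged over i.i.d.~random codebooks. At $\alpha=\infty$, the standard tool is the operator Chernoff bound of Ahlswede and Winter~\cite{AW}, whose failure probability contains the dimension as a factor. It gives no conclusion for an infinite-dimensional channel, even a known one. The soft-covering exponents of Refs.~\cite{ChengGao,CGLQ} and the deterministic construction of Ref.~\cite{TW} concern the trace norm. The optimal exponent of universal decoding, another question raised in Ref.~\cite{MHH}, has been determined at high rates in Ref.~\cite{WHMC}.

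In this paper, we find the exact rate of universal constant-composition resolvability for every order $\alpha\in(1,\infty]$. The input alphabet is finite, the input distribution $P$ is rational, and the output space is any separable Hilbert space. The threshold is
\begin{equation}\label{eq:Ralpha}
R_\alpha(W)\coloneqq\sum_aP(a)\widetilde D_\alpha(W(a)\|\sigma),\qquad\sigma\coloneqq\sum_aP(a)W(a),
\end{equation}
where $\widetilde D_\alpha$ is the sandwiched R\'enyi divergence. This is the quantum counterpart of the expression in Ref.~\cite{YuTan}. A short argument shows that smaller rates are impossible even when the channel is known. Another shows that, for $\alpha>2$, the spectral condition of Ref.~\cite{MHH} gives no guarantee at rates below $\min\{2(1-1/\alpha)R_\alpha(W),H(P)\}$ (Theorem~\ref{theo:lower}). Our main result is a different family of codebooks that attains $R_\alpha(W)$ for all channels and all these orders at once (Theorem~\ref{theo:main} and Corollary~\ref{cor:threshold}). To our knowledge, the case $\alpha=\infty$ is new even when the codebook may depend on the infinite-dimensional channel.

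The difficulty lies at $\alpha=\infty$. There we must bound a sum of tensor products of noncommuting operators on all entangled states of all dimensions. The union bound that handles the scalar problem is unavailable, and scalar pseudorandomness properties need not extend to operators~\cite{BFS}. We therefore build the operator bound into the code. Each short block of a codeword is drawn from a small inner codebook, which is selected by the random bits used in earlier blocks. Most inner codebooks are good, in an operator sense, and the selection must make it very unlikely that many bad ones occur together. For this purpose, we construct a code that is list recoverable against operator-valued tests (Theorem~\ref{theo:list}). Its coordinates sit on the nodes of trees. The key observation is that the tests below the children of a node act as separate measurements with a definite min-entropy, so that the tests at the node itself lower the norm by a further exponential factor.

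Several ingredients have precedents. The scalar case of Theorem~\ref{theo:list} follows from a random choice and is closely related to condensers with constant seed length~\cite{BKSSW,Zuckerman}. Our proof uses small-bias sets~\cite{NaorNaor}, the second-moment calculation behind the leftover hash lemma~\cite{ILL}, and repeated hashing of the part that failed, as in error reduction for extractors~\cite{RRV}. The recursion on trees resembles the standard proof that porous sets are small. The reuse of random bits and of expander walks comes from Refs.~\cite{NZ,INW}, and Lemma~\ref{lem:moment} is in the spirit of Buchholz's moment method~\cite{Buchholz}.

Section~\ref{sec:prelim} fixes the notation, and Sec.~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:list} constructs the list-recoverable code. Section~\ref{sec:main} contains the main result, which Sec.~\ref{sec:private} applies to private channel coding.

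\section{Notations and preliminaries}\label{sec:prelim}
Logarithms are to base two, $[L]\coloneqq\{1,\ldots,L\}$, and all Hilbert spaces are separable. We write $\|\cdot\|_\alpha$ for the Schatten norm, $\|\cdot\|=\|\cdot\|_\infty$ for the operator norm, and $\{A>c\}$ for a spectral projection. The conjugate exponent of $\alpha$ is $\alpha'\coloneqq\alpha/(\alpha-1)$, with $\infty'=1$. The symbol $\E_{x\in{\cal M}}$ denotes the uniform average over a multiset ${\cal M}$.

\subsection{Types and the error criterion}
Let ${\cal X}$ be finite with $|{\cal X}|\ge2$, and let $P$ be a rational distribution on ${\cal X}$ with full support and entropy $H(P)$. A length $n$ is \emph{admissible} if all $nP(a)$ are integers. For such $n$, let ${\cal T}_P^n$ be the type class and $u_n$ the uniform distribution on it. We recall that
\begin{equation}\label{eq:types}
(n+1)^{-|{\cal X}|}2^{nH(P)}\le|{\cal T}_P^n|\le2^{nH(P)}.
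\end{equation}
A \emph{codebook} is a nonempty multiset of elements of ${\cal T}_P^n$.

Fix a c-q channel $W$ and an order $\alpha\in(1,\infty]$, and restrict the output space to the support of the state $\sigma$ in Eq.~\eqref{eq:Ralpha}. Since $W(a)\le\sigma/P(a)$, the operator $\sigma^{-1/2}W(a)\sigma^{-1/2}$ is bounded; see (O1) below. We put
\begin{equation}
B_a\coloneqq\sigma^{\frac1{2\alpha}}\bigl(\sigma^{-\frac12}W(a)\sigma^{-\frac12}\bigr)\sigma^{\frac1{2\alpha}},\qquad B_{\bm x}\coloneqq B_{x_1}\otimes\cdots\otimes B_{x_n}.
\end{equation}
By definition, $\widetilde D_\alpha(W(a)\|\sigma)=\alpha'\log\|B_a\|_\alpha$. As $\alpha\downarrow1$, $R_\alpha(W)$ tends to the mutual information $I(X:B)$, also in infinite dimension~\cite{BST}. Equation~\eqref{eq:types} gives $u_n\le(n+1)^{|{\cal X}|}P^n$, and $\sum_aP(a)B_a=\sigma^{1/\alpha}$ has unit $\alpha$-norm. Hence
\begin{equation}\label{eq:basic}
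\|B_{\bm x}\|_\alpha=2^{nR_\alpha(W)/\alpha'}\quad(\bm x\in{\cal T}_P^n),\qquad\bigl\|\E_{\bm x\in{\cal T}_P^n}B_{\bm x}\bigr\|_\alpha\le(n+1)^{|{\cal X}|}.
\end{equation}

\begin{definition}[Resolvability error of order $\alpha$]
For a codebook ${\cal M}$, let
\begin{equation}
\Delta_\alpha({\cal M},W)\coloneqq\bigl\|\E_{\bm x\in{\cal M}}B_{\bm x}-\E_{\bm x\in{\cal T}_P^n}B_{\bm x}\bigr\|_\alpha.
\end{equation}
\end{definition}
The target state is thus $\overline W_P^n\coloneqq\E_{\bm x\in{\cal T}_P^n}W^{\otimes n}(\bm x)$, as in Ref.~\cite{MHH}. By H\"older's inequality, $\Delta_\alpha$ is an upper bound on the trace-norm error. The condition $\Delta_\infty({\cal M},W)\le\epsilon$ is equivalent to
\begin{equation}\label{eq:order}
-\epsilon\,\sigma^{\otimes n}\le\E_{\bm x\in{\cal M}}W^{\otimes n}(\bm x)-\overline W_P^n\le\epsilon\,\sigma^{\otimes n}.
\end{equation}

\subsection{Operator inequalities}
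We use four standard facts.
\begin{enumerate}
\item[(O1)] If $0\le A\le cG$, then $A=G^{1/2}A'G^{1/2}$ for a unique operator $0\le A'\le cI$ that vanishes on $\ker G$~\cite{Douglas}. We write $A'=G^{-1/2}AG^{-1/2}$. This correspondence is linear.
\item[(O2)] For $A\ge0$ and a projection $\Pi$, we have $A\le2\Pi A\Pi+2(I-\Pi)A(I-\Pi)$.
\item[(O3)] If $1<\alpha<\infty$, $0\le F\le G$, and $\|G\|_\alpha<\infty$, then $\tr F^\alpha\le\tr[FG^{\alpha-1}]$. For $\alpha\le2$, this follows from operator monotonicity of $x^{\alpha-1}$. For $\alpha\ge2$, it follows from Jensen's inequality applied to each eigenvector of $F$.
\item[(O4)] Let $f$ be a matrix-valued function that is bounded and continuous on the strip $0\le\mathrm{Re}\,\zeta\le1$ and holomorphic inside. If $\|f\|\le M_0$ on the left edge and $\|f\|_1\le M_1$ on the right edge, then $\|f(1/\alpha)\|_\alpha\le M_0^{1/\alpha'}M_1^{1/\alpha}$~\cite{Beigi}.
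\end{enumerate}

\subsection{Expander graphs and random sampling}
Fix $\bm x_P\in{\cal T}_P^n$, and let ${\cal S}$ be a multiset of permutations of $[n]$ that is invariant under inversion. Its Schreier graph joins each $\bm x\in{\cal T}_P^n$ to $\pi(\bm x)$ for $\pi\in{\cal S}$. Let $\lambda({\cal S})$ be the norm of the transition matrix on the orthogonal complement of the constants. Following Ref.~\cite{MHH}, the codebook $\{\pi(\bm x_P)\}_{\pi\in{\cal S}}$ is a \emph{radical spectral expander of rate $R$} if $|{\cal S}|=2^{nR+O(\log n)}$ and $\lambda({\cal S})\le2^{-nR/2}$. For each $\epsilon\in(0,1)$, there is such a multiset with $\lambda({\cal S})\le\epsilon$ and $|{\cal S}|=\Theta(n/\epsilon^2)$; see Ref.~\cite{Sabatini} and Lemma~4 of Ref.~\cite{MHH}.

We also need two routine consequences of Hoeffding's inequality.
\begin{lemma}\label{lem:sampling}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
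\item[(a)] For $s\ge3$ and $C=\lceil2/\epsilon^2\rceil$, there is an $\epsilon$-biased list $w_1,\ldots,w_{Cs}\in\F_2^s$, meaning that $|\E_{j\in[Cs]}(-1)^{w_j\cdot x}|\le\epsilon$ for all $x\ne0$.
\item[(b)] Let $\nu\le\Gamma u_n$ be a distribution on ${\cal T}_P^n$, and let $N\ge(\Gamma/\epsilon)^2n\log|{\cal X}|$. There are permutations $\pi_1,\ldots,\pi_N$ such that $(1-\epsilon)u_n\le\E_{i\in[N]}\pi_i(\nu)\le(1+\epsilon)u_n$ pointwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the vectors, or the permutations, independently and uniformly. In (b), the ratio $\pi_i(\nu)(\bm x)/u_n(\bm x)$ lies in $[0,\Gamma]$ and has mean one. By Hoeffding's inequality and a union bound, the failure probabilities are at most $2^{s+1}e^{-s}$ and $2|{\cal X}|^ne^{-2n\log|{\cal X}|}$, respectively. Both are below one.
\end{proof}

\section{Lower bounds for general codebooks and for spectral expanders}\label{sec:lower}
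Part (a) of the following theorem is the quantum version of the converse argument of Ref.~\cite{YuTan}. Part (b) locates the limit of the spectral condition.

\begin{theorem}\label{theo:lower}
(a) For every codebook ${\cal M}$ of length $n$, every c-q channel $W$, and every $\alpha\in(1,\infty]$,
\begin{equation}
\Delta_\alpha({\cal M},W)\ge\bigl(2^{nR_\alpha(W)}/|{\cal M}|\bigr)^{1/\alpha'}-(n+1)^{|{\cal X}|}.
\end{equation}
(b) For $0<R<H(P)$ and all large admissible $n$, there is a radical spectral expander ${\cal M}_n$ of rate $R$ such that, for every $W$ and every $\alpha\in(1,\infty]$,
\begin{equation}
\Delta_\alpha({\cal M}_n,W)\ge\tfrac18\,2^{n(R_\alpha(W)/\alpha'-R/2)}-(n+1)^{|{\cal X}|}.
\end{equation}
\end{theorem}
\begin{proof}
(a) For positive operators $F_i$, fact (O3) with $G=\sum_iF_i$ gives $\tr G^\alpha\ge\sum_i\tr F_i^\alpha$. Also $\|G\|\ge\max_i\|F_i\|$. Apply this to the operators $B_{\bm x}/|{\cal M}|$, and use Eq.~\eqref{eq:basic} and the triangle inequality.

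(b) Put $\epsilon=\frac122^{-nR/2}$, and take ${\cal S}$ with $\lambda({\cal S})\le\epsilon$ and $|{\cal S}|=\Theta(n2^{nR})$. Add $\lfloor\epsilon|{\cal S}|\rfloor$ copies of the identity. They form a fraction $\theta\in[\epsilon/4,\epsilon]$ of the new multiset. The transition matrix changes from $T$ to $(1-\theta)T+\theta I$, so the new value of $\lambda$ is at most $2\epsilon=2^{-nR/2}$. The resulting codebook satisfies $\E_{\bm x\in{\cal M}_n}B_{\bm x}\ge\theta B_{\bm x_P}$, and Eq.~\eqref{eq:basic} gives the claim.
\end{proof}

\begin{remark}
For $1<\alpha\le2$, Step~3 of the proof of Theorem~2 in Ref.~\cite{MHH}, applied to $B_{\bm x_P}$, gives $\Delta_\alpha\le2\cdot2^{-n(R-R_\alpha(W))/\alpha'}$ for every radical spectral expander of rate $R$. For $\alpha>2$, we have $2/\alpha'>1$. Thus, whenever $0<R_\alpha(W)<H(P)$, the spectral condition guarantees the optimal rate if and only if $\alpha\le2$.
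\end{remark}

\section{List recovery with operator-valued tests}\label{sec:list}
In ordinary list recovery, each coordinate has a short list of allowed symbols, and few codewords should be compatible with the lists. We replace the indicator function of each list by a family of operators.

\begin{definition}[Tests and sources]
A \emph{$\gamma$-test} on $\F_2^m$ is a family $(Q_z)_{z\in\F_2^m}$ with $0\le Q_z\le I$ and $\sum_zQ_z\le2^{(1-\gamma)m}I$. A \emph{$\beta$-source} on $\F_2^s$ is a family $(A_x)_{x\in\F_2^s}$ with $0\le A_x\le2^{-\beta s}I$ and $\bar A\coloneqq\sum_xA_x\le I$.
\end{definition}
Operators in one family need not commute. Different families always act on different tensor factors, of arbitrary dimensions.

\begin{theorem}[Operator list recovery]\label{theo:list}
For $\gamma,\delta\in(0,1)$, there is a positive integer $C_*$ with the following property. For every $m\ge2$, there are positive integers $N,L$ with $Lm=C_*N$ and maps $h_1,\ldots,h_L:\F_2^N\to\F_2^m$ such that
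\begin{equation}\label{eq:list}
\Bigl\|\sum_{\omega\in\F_2^N}\bigotimes_{j\in J}Q^j_{h_j(\omega)}\Bigr\|\le2^{\delta N}
\end{equation}
for every $J\subseteq[L]$ with $|J|\ge\delta L$ and all $\gamma$-tests $Q^j$, $j\in J$.
\end{theorem}
It will be essential that $C_*$ does not depend on $m$. We first prove the estimate that is used at each node of the construction.

\begin{lemma}\label{lem:node}
For $\beta,\gamma,\theta\in(0,1)$, there is a positive integer $C$ with the following property. For every $m$ and every sufficiently large $s$, there are $w_1,\ldots,w_{Cs}\in\F_2^s$ such that
\begin{equation}\label{eq:node}
\Bigl\|\sum_{x_1,\ldots,x_m\in\F_2^s}\ \bigotimes_{i=1}^mA^i_{x_i}\otimes\bigotimes_{j\in J}Q^j_{(w_j\cdot x_1,\ldots,w_j\cdot x_m)}\Bigr\|\le2^{-\beta\gamma ms/4}
\end{equation}
for all $\beta$-sources $A^1,\ldots,A^m$, every $J\subseteq[Cs]$ with $|J|\ge\theta Cs$, and all $\gamma$-tests $Q^j$.
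\end{lemma}
\begin{proof}
Put $t=\lfloor\beta s\rfloor$. Choose $\epsilon\in(0,1)$, depending only on $\beta$ and $\gamma$, so small that $k_0\coloneqq s/\log(1/\epsilon)$ satisfies
\begin{equation}\label{eq:binom}
\sum_{k<k_0}\binom tk\le2^{\gamma t/4}
\end{equation}
for all large $s$. This is possible by the entropy bound on binomial sums, since $k_0/t\le2/(\beta\log(1/\epsilon))$. Put $\epsilon_0=\theta\epsilon^2/2$ and $C=\lceil2/\epsilon_0^2\rceil$, and take an $\epsilon_0$-biased list from Lemma~\ref{lem:sampling}(a). Fix $J$, draw $j_1,\ldots,j_t$ independently and uniformly from $J$, and let
\begin{equation}
g(x)\coloneqq(w_{j_1}\cdot x,\ldots,w_{j_t}\cdot x).
\end{equation}
Step~1 bounds the second moment of a source hashed by $g$. Step~2 splits the source into a light and a heavy part. Step~3 iterates this splitting.

\noindent{\bf Step 1:} For a $\beta$-source $A$, put $A[z]\coloneqq\sum_{x:g(x)=z}A_x$. We show that
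\begin{equation}\label{eq:second}
\E_g\sum_zA[z]^2\le\frac3{\epsilon_0}2^{-(1-\gamma/4)t}\bar A.
\end{equation}
Let $\nu$ be the distribution of $w_j$ for uniform $j\in J$, and let $\hat\nu(x)=\E_{j\in J}(-1)^{w_j\cdot x}$. Put $\Omega=\{x:|\hat\nu(x)|\ge\epsilon\}$ and $f(j)=\sum_{x\in\Omega}\mathrm{sgn}(\hat\nu(x))(-1)^{w_j\cdot x}$. Then
\begin{equation}
\epsilon^2|\Omega|^2\le\E_{j\in J}f(j)^2\le\theta^{-1}\E_{j\in[Cs]}f(j)^2\le\theta^{-1}\bigl(|\Omega|+\epsilon_0|\Omega|^2\bigr),
\end{equation}
so $|\Omega|\le1/\epsilon_0$. By Fourier inversion, the $k$-fold convolution of $\nu$ satisfies
\begin{equation}\label{eq:conv}
\nu^{*k}(w)\le2^{-s}|\Omega|+\epsilon^k\le\frac2{\epsilon_0}2^{-s}\qquad(k\ge k_0).
\end{equation}

Let $\hat A(w)=\sum_x(-1)^{w\cdot x}A_x$. By (O1), $\hat A(w)=\bar A^{1/2}Y\bar A^{1/2}$ for a Hermitian contraction $Y$. Since $\bar A\le I$, this gives $\hat A(w)^2\le\bar A$. Parseval's identity gives $\sum_w\hat A(w)^2=2^s\sum_xA_x^2\le2^{(1-\beta)s}\bar A$. Expanding the indicator of $g(x)=g(x')$ in characters, we find
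\begin{equation}
\E_g\sum_zA[z]^2=2^{-t}\sum_{k=0}^t\binom tk\sum_w\nu^{*k}(w)\hat A(w)^2.
\end{equation}
By Eq.~\eqref{eq:binom}, the terms with $k<k_0$ contribute at most $2^{-(1-\gamma/4)t}\bar A$. By Eq.~\eqref{eq:conv}, the others contribute at most $(2/\epsilon_0)2^{-\beta s}\bar A$. This proves Eq.~\eqref{eq:second}.

\noindent{\bf Step 2:} Let $\Pi_z=\{A[z]>2^{-(1-\gamma/2)t}\}$, and define the light and heavy parts
\begin{equation}
A_x^{\rm l}\coloneqq(I-\Pi_{g(x)})A_x(I-\Pi_{g(x)}),\qquad A_x^{\rm h}\coloneqq\Pi_{g(x)}A_x\Pi_{g(x)}.
\end{equation}
Since $\Pi_z$ commutes with $A[z]$, we have $\bar A^{\rm l}+\bar A^{\rm h}=\bar A$. In particular, both parts are again $\beta$-sources. They satisfy
\begin{equation}\label{eq:split}
A_x\le2(A_x^{\rm l}+A_x^{\rm h}),\qquad A^{\rm l}[z]\le2^{-(1-\gamma/2)t}I,\qquad\E_g\bar A^{\rm h}\le\zeta\bar A,
\end{equation}
where $\zeta\coloneqq(3/\epsilon_0)2^{-\gamma t/4}$. The first inequality is (O2), and the second holds by the choice of $\Pi_z$. The third follows from $\bar A^{\rm h}=\sum_zA[z]\Pi_z\le2^{(1-\gamma/2)t}\sum_zA[z]^2$ and Eq.~\eqref{eq:second}.

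\noindent{\bf Step 3:} Fix the Hilbert spaces, the tests, and a unit vector $\psi$. The \emph{value} of an $m$-tuple of $\beta$-sources is the expectation in $\psi$ of the operator in Eq.~\eqref{eq:node}. Its \emph{mass} is the expectation of $\bigotimes_i\bar A^i\otimes I$. Let $\Phi(\mu)$ be the supremum of the value over tuples of mass at most $\mu$. Clearly $\Phi(\mu)\le\mu$. We show that
\begin{equation}\label{eq:recursion}
\Phi(\mu)\le2^m2^{-\gamma tm/2}+4^m\Phi(m\zeta\mu).
\end{equation}
Take a tuple of mass at most $\mu$. Let $\mu_i$ be its mass after only the $i$-th source is replaced by its heavy part. By Eq.~\eqref{eq:split}, $\E_g\sum_i\mu_i\le m\zeta\mu$, so we can fix one $g$ for which every $\mu_i\le m\zeta\mu$.

Apply the first inequality of Eq.~\eqref{eq:split} to all sources. The value is then at most $2^m$ times the sum of the values of $2^m$ tuples. Every tuple that contains a heavy part has mass at most $m\zeta\mu$. For the tuple of light parts, replace by $I$ all tests whose indices are outside $T=\{j_1,\ldots,j_t\}$. The arguments of the remaining tests carry exactly the information $(g(x_1),\ldots,g(x_m))$. Summing first over the fibers of $g$, we bound its value by
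\begin{equation}
2^{-(1-\gamma/2)tm}\prod_{j\in T}\Bigl\|\sum_zQ_z^j\Bigr\|\le2^{-(1-\gamma/2)tm}2^{(1-\gamma)tm}=2^{-\gamma tm/2}.
\end{equation}
This proves Eq.~\eqref{eq:recursion}.

Iterate Eq.~\eqref{eq:recursion} $2m$ times from $\mu=1$, and then use $\Phi(\mu)\le\mu$. Since $\zeta^{2m}=(3/\epsilon_0)^{2m}2^{-\gamma tm/2}$, we obtain $\Phi(1)=O(2^{-\gamma tm/2})$, with a constant that depends only on $m$ and $\epsilon_0$. For large $s$, this is at most $2^{-\beta\gamma ms/4}$. Every tuple has mass at most one and $\psi$ is arbitrary, so Eq.~\eqref{eq:node} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:list}]
{\bf Step 0:} We construct the maps. Take $C$ from Lemma~\ref{lem:node} with $\beta=\theta=\delta/2$, and put
\begin{equation}
\eta=\beta\gamma/4,\qquad q=\lceil4/\delta\rceil,\qquad d=\lceil4/(\delta\eta)\rceil,\qquad C_*=qdC.
\end{equation}
Given $m$, choose $s$ so large that $2^s\ge qm^d$ and that Lemma~\ref{lem:node} applies to all lengths at least $s$. Put $N=m^ds$. Regard $\omega\in\F_2^N$ as a polynomial of degree less than $m^d$ over $\F_{2^s}$, and evaluate it at $qm^d$ distinct points. Write these values on the leaves of $q$ complete $m$-ary trees of depth $d$. Any $m^d$ leaves determine $\omega$.

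The \emph{content} of a node $v$ is the concatenation of the leaves below it, and $|v|$ is its length in bits. If the children of $v$ have contents $x_1,\ldots,x_m$, we attach to $v$ the $C|v|/m$ outputs $(w_j\cdot x_1,\ldots,w_j\cdot x_m)$, using the vectors of Lemma~\ref{lem:node} for length $|v|/m$. The outputs of all internal nodes are the maps $h_1,\ldots,h_L$. Their number is $L=qdCN/m$, as required.

Fix $J$ and the tests. Call an internal node \emph{active} if at least a fraction $\theta$ of its outputs have indices in $J$. Let $a_v=1$ if $v$ is active and $a_v=0$ otherwise. Inactive nodes account for at most $\theta L$ elements of $J$, and hence
\begin{equation}\label{eq:active}
\sum_va_v|v|\ge\tfrac\delta2\,qdN.
\end{equation}

\noindent{\bf Step 1:} For $x\in\F_2^{|v|}$, let $T_x^v$ be the tensor product of the tests with indices in $J$ that belong to the subtree rooted at $v$, evaluated on the content $x$. An empty product is the scalar $1$. Define $\xi_v=1$ at the leaves and
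\begin{equation}
\xi_v=\max\Bigl\{\beta,\ \frac1m\sum_{c\text{ child of }v}\xi_c-\eta a_v\Bigr\}
\end{equation}
at internal nodes, so that $\beta\le\xi_v\le1$. We show by induction that
\begin{equation}\label{eq:subtree}
\Bigl\|\sum_xT_x^v\Bigr\|\le2^{\xi_v|v|}.
\end{equation}
This is clear at a leaf. Suppose that it holds for the children $c$ of $v$. Since $T_x^c\le I$ and $\xi_c\ge\beta$, each family $2^{-\xi_c|c|}T_x^c$ is a $\beta$-source, and these families act on different tensor factors. If $v$ is active, we apply Lemma~\ref{lem:node}. Otherwise we replace the tests at $v$ by $I$. In both cases, the norm is at most $2^{\sum_c\xi_c|c|-\eta a_v|v|}\le2^{\xi_v|v|}$.

\noindent{\bf Step 2:} Let ${\cal V}$ consist of the nodes with $\xi_v=\beta$ that have no proper ancestor with this property. Their subtrees are disjoint. We show that
\begin{equation}\label{eq:cover}
\sum_{v\in{\cal V}}|v|\ge N.
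\end{equation}
Let ${\cal U}$ be the set of internal nodes outside these subtrees. For $v\in{\cal U}$, we have $\eta a_v|v|=\sum_c\xi_c|c|-\xi_v|v|$. The sum of these identities over ${\cal U}$ telescopes. The positive terms that remain come from nodes with disjoint subtrees, so $\eta\sum_{v\in{\cal U}}a_v|v|\le qN$. The subtree of a node $v\in{\cal V}$ contributes at most $d|v|$ to the sum in Eq.~\eqref{eq:active}. Therefore
\begin{equation}
\tfrac\delta2\,qdN\le\frac{qN}\eta+d\sum_{v\in{\cal V}}|v|.
\end{equation}
By the choice of $d$ and $q$, this implies $\sum_{v\in{\cal V}}|v|\ge\delta qN/4\ge N$.

\noindent{\bf Step 3:} Every node has $|v|\le N$. By Eq.~\eqref{eq:cover}, some ${\cal V}'\subseteq{\cal V}$ therefore has total length between $N$ and $2N$. The contents of its nodes determine $\omega$. Replace all tests outside their subtrees by $I$, and enlarge the sum over $\omega$ to a sum over all contents of these nodes. By Eq.~\eqref{eq:subtree}, the left-hand side of Eq.~\eqref{eq:list} is at most
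\begin{equation}
\prod_{v\in{\cal V}'}\Bigl\|\sum_xT_x^v\Bigr\|\le2^{2\beta N}=2^{\delta N}.
\end{equation}
\end{proof}

\section{Universal resolvability coding at all orders above one}\label{sec:main}
We now show that the lower bound in Theorem~\ref{theo:lower}(a) is attained universally.

\begin{theorem}[Universal resolvability]\label{theo:main}
Let $P$ be a rational distribution with full support on a finite alphabet, and let $0<r<R$ and $1<\alpha_0<\infty$. There are $c>0$ and, for all sufficiently large admissible $n$, codebooks ${\cal M}_n$ with $|{\cal M}_n|\le2^{nR}$ such that
\begin{equation}
\Delta_\alpha({\cal M}_n,W)\le2^{-cn}
\end{equation}
for every $\alpha\in[\alpha_0,\infty]$ and every c-q channel $W$, with separable output space, that satisfies $R_\alpha(W)\le r$. The codebooks, the constant $c$, and the required size of $n$ depend only on $P$, $r$, $R$, and $\alpha_0$.
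\end{theorem}

Lemmas~\ref{lem:moment} and~\ref{lem:feedback} give a codebook whose output has an operator norm with an arbitrarily small exponential growth rate. Lemma~\ref{lem:coarse} transfers this bound to the other orders. An expander walk (Lemma~\ref{lem:walk}) then turns it into a small error.

\begin{definition}[$D$-bounded family]
For $D\ge1$ and a finite set ${\cal Y}$, a family $(A_y)_{y\in{\cal Y}}$ is \emph{$D$-bounded} if $0\le A_y\le DI$ and $\E_{y\in{\cal Y}}A_y\le I$.
\end{definition}

\begin{lemma}\label{lem:moment}
Let $D$ and $p$ be positive integers, and let $A$ be $D$-bounded. If $y_1,\ldots,y_D$ are $p$-wise independent and uniform on ${\cal Y}$, then $\|\E(D^{-1}\sum_uA_{y_u})^p\|\le p^p$.
\end{lemma}
\begin{proof}
Consider a term of the expanded power with $l$ distinct indices. Its expectation is $\E[A_{Y_{i_1}}\cdots A_{Y_{i_p}}]$, where $Y_1,\ldots,Y_l$ are independent and uniform and each occurs at least once. On the vector-valued $L^2$ space over ${\cal Y}^l$, let $M_i$ be multiplication by $A_{Y_i}$, and let $E_i$ be the projection that averages over $Y_i$. The norm of the expectation equals
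\begin{equation}
\|E_1\cdots E_l\,M_{i_1}\cdots M_{i_p}\,E_1\cdots E_l\|.
\end{equation}
The projection $E_i$ commutes with $M_j$ and $E_j$ for $j\ne i$. Move its left copy next to the first occurrence of $M_i$, and its right copy next to the last. We have $\|E_iM_iE_i\|\le1$, $\|M_iE_i\|^2=\|\E_yA_y^2\|\le D$, and $\|M_i\|\le D$. An index that occurs $k$ times thus contributes at most $D^{k-1}$, and the term has norm at most $D^{p-l}$. Each partition of $[p]$ into $l$ parts arises from at most $D^l$ terms, and there are at most $p^p$ partitions in total.
\end{proof}

\begin{lemma}\label{lem:feedback}
Let $\delta\in(0,1)$, and let $\kappa$ be a positive integer. For every sufficiently large integer $k$, there are a length $L_*$ and a multiset ${\cal C}$ of words in $(\F_2^{\kappa k})^{L_*}$ such that $|{\cal C}|\le2^{(1+\delta)kL_*}$ and
\begin{equation}
\Bigl\|\E_{\bm y\in{\cal C}}\bigotimes_{j=1}^{L_*}A^j_{y_j}\Bigr\|\le2^{6\delta kL_*}
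\end{equation}
for all $2^k$-bounded families $A^1,\ldots,A^{L_*}$.
\end{lemma}
\begin{proof}
{\bf Step 0:} We define ${\cal C}$. Take $C_*$ from Theorem~\ref{theo:list} with parameters $\gamma=\delta/\kappa$ and $\delta$. Put $p=C_*\lceil1/\delta\rceil$ and $b=\kappa\lceil1/\delta\rceil$, and assume that $2p\le2^{\delta k}$. Apply that theorem with $m=p\kappa k$. It gives maps $h_1,\ldots,h_L$ whose input length is $N=Lm/C_*=bkL$.

Identify $\F_2^{\kappa k}$ with a field and $\F_2^k$ with a subset of it. For $z\in\F_2^m$, let $f_z$ be the polynomial of degree less than $p$ whose coefficient string is $z$. Put $\tau=\lceil b/\delta\rceil$. Draw independent uniform strings $v_{i,j}\in\F_2^k$ for $1-b\le i\le\tau$ and $j\in[L]$; we call $i$ the round. For $i\ge1$, let $\omega_i\in\F_2^N$ be the concatenation of the strings of rounds $i-b,\ldots,i-1$. The codeword consists of the $L_*=\tau L$ symbols
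\begin{equation}
y_{i,j}=f_{h_j(\omega_i)}(v_{i,j}),\qquad i\in[\tau],\ j\in[L].
\end{equation}
Let ${\cal C}$ contain one word for each choice of the strings. Then $|{\cal C}|=2^{kL(\tau+b)}\le2^{(1+\delta)kL_*}$.

\noindent{\bf Step 1:} We express the bad choices of $z$ as a test. Index the given families as $A^{i,j}$, and put
\begin{equation}
F_z^{i,j}=\E_{v\in\F_2^k}A^{i,j}_{f_z(v)},\qquad\Lambda=p2^{\delta k},\qquad Q_z^{i,j}=\{F_z^{i,j}>\Lambda\}.
\end{equation}
For uniform $z$, the values of $f_z$ are $p$-wise independent and uniform. Lemma~\ref{lem:moment} gives $\E_zQ_z^{i,j}\le(p/\Lambda)^pI=2^{-\gamma m}I$, so $Q^{i,j}$ is a $\gamma$-test. Since $F_z^{i,j}\le2^kI$, we also have
\begin{equation}\label{eq:spike}
F_z^{i,j}\le\Lambda\bigl(I+2^kQ_z^{i,j}\bigr).
\end{equation}

\noindent{\bf Step 2:} Let $G_i$ be the tensor product of the operators $A^{i',j}_{y_{i',j}}$ over $1\le i'\le i$ and $j\in[L]$, with $G_i=1$ for $i\le0$. Put $M_i=\|\E G_i\|$. We show that, for $i\ge1$,
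\begin{equation}\label{eq:rounds}
M_i\le\max\bigl\{2^{3\delta kL}M_{i-1},\ 2^{2\delta(b+1)kL}M_{i-b-1}\bigr\}.
\end{equation}
Neither $G_{i-1}$ nor $\omega_i$ depends on the strings of round $i$. Averaging over those strings first and using Eq.~\eqref{eq:spike}, we obtain, with identity factors suppressed,
\begin{equation}
\E G_i=\E\Bigl[G_{i-1}\otimes\bigotimes_{j=1}^LF^{i,j}_{h_j(\omega_i)}\Bigr]\le\Lambda^L\sum_{J\subseteq[L]}2^{k|J|}\,\E\Bigl[G_{i-1}\otimes\bigotimes_{j\in J}Q^{i,j}_{h_j(\omega_i)}\Bigr].
\end{equation}
A summand with $|J|<\delta L$ has norm at most $2^{\delta kL}M_{i-1}$. For $|J|\ge\delta L$, we use $G_{i-1}\le2^{bkL}G_{i-b-1}\otimes I$. The operator $G_{i-b-1}$ is independent of the uniform string $\omega_i$. By Theorem~\ref{theo:list}, the summand therefore has norm at most
\begin{equation}
2^{kL}\,2^{bkL}\,2^{-(1-\delta)N}M_{i-b-1}=2^{kL+\delta bkL}M_{i-b-1}\le2^{2\delta bkL}M_{i-b-1},
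\end{equation}
where we used $\delta b\ge1$. There are $2^L$ summands, and $(2\Lambda)^L\le2^{2\delta kL}$. This proves Eq.~\eqref{eq:rounds}.

Induction now gives $M_i\le2^{3\delta kL(i+b)}$ for $-b\le i\le\tau$. Since $b\le\tau$, we conclude that $M_\tau\le2^{6\delta kL_*}$.
\end{proof}

\begin{lemma}\label{lem:coarse}
For $r,\delta>0$ and $1<\alpha_0<\infty$, there are an admissible length $n_0$ and a codebook ${\cal C}_0$ of that length such that $|{\cal C}_0|\le2^{n_0(r+\delta)}$ and
\begin{equation}
\bigl\|\E_{\bm x\in{\cal C}_0}B_{\bm x}\bigr\|_\alpha\le2^{\delta n_0}
\end{equation}
for all $\alpha\in[\alpha_0,\infty]$ and all $W$ with $R_\alpha(W)\le r$.
\end{lemma}
\begin{proof}
{\bf Step 0:} Let $\delta_1>0$ be small, and let $\ell$ be a large admissible length. Put ${\cal Y}={\cal T}_P^\ell$, $k=\lceil\ell r\rceil$, $D=2^k$, and $\kappa=\lceil r^{-1}\log|{\cal X}|\rceil$. Since $2^{\kappa k}\ge|{\cal Y}|$, some map $\phi:\F_2^{\kappa k}\to{\cal Y}$ sends the uniform distribution to a distribution bounded by $2u_\ell$. Take ${\cal C}$ from Lemma~\ref{lem:feedback} with parameter $\delta_1$, write $L$ for its length, and apply $\phi$ to each symbol. This gives a codebook ${\cal C}_0$ of length $n_0=\ell L$. If $A$ is $D$-bounded on ${\cal Y}$, then $A_{\phi(\cdot)}/2$ is $D$-bounded on $\F_2^{\kappa k}$. Thus all $D$-bounded families on ${\cal Y}$ satisfy
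\begin{equation}\label{eq:K}
\Bigl\|\E_{\bm y\in{\cal C}_0}\bigotimes_{j=1}^LA^j_{y_j}\Bigr\|\le K\coloneqq2^{L+6\delta_1kL}.
\end{equation}

Now fix $W$ and $\alpha$, and put $A_y=(\ell+1)^{-|{\cal X}|}B_y$ for $y\in{\cal Y}$ and $G=\E_yA_y$. By Eq.~\eqref{eq:basic}, $\|G\|_\alpha\le1$ and $\|A_y\|_\alpha\le D^{1/\alpha'}$. We will show that
\begin{equation}\label{eq:transfer}
\Bigl\|\E_{\bm y\in{\cal C}_0}\bigotimes_{j=1}^LA_{y_j}\Bigr\|_\alpha\le K(C'\ell)^{2L},
\end{equation}
where $C'\ge1$ depends only on $r$, $|{\cal X}|$, and $\alpha_0$. This suffices, because it gives
\begin{equation}
\frac1{n_0}\log\bigl\|\E_{\bm x\in{\cal C}_0}B_{\bm x}\bigr\|_\alpha\le\frac{6\delta_1k}\ell+O\Bigl(\frac{\log\ell}\ell\Bigr),
\end{equation}
while $n_0^{-1}\log|{\cal C}_0|\le(1+\delta_1)k/\ell$. We then choose first $\delta_1$ and then $\ell$. For $\alpha=\infty$, the family $A$ is $D$-bounded, and Eq.~\eqref{eq:transfer} follows from Eq.~\eqref{eq:K}. Assume from now on that $\alpha<\infty$.

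\noindent{\bf Step 1:} We split $A_y$ according to its size relative to $G$. For $j\in\mathbb Z$, let $\Pi_j$ and $E_{y,j}$ be the spectral projections of $G$ and $A_y$ for the interval $[2^j,2^{j+1})$. For $i\in\mathbb Z$, put
\begin{equation}
X_{y,i}=\sum_jA_y^{1/2}E_{y,i+j}\Pi_j,\qquad A_{y,i}=X_{y,i}^\dagger X_{y,i}=\sum_j\Pi_jA_yE_{y,i+j}\Pi_j.
\end{equation}
The summands of $X_{y,i}$ have mutually orthogonal ranges and mutually orthogonal supports, so the sum converges strongly and the cross terms vanish. With $b_i=\min\{2^{i+1},|{\cal Y}|\}$ and $c_i=\min\{1,2^{1-i}D\}$, we claim that
\begin{equation}\label{eq:levels}
\E_yA_{y,i}\le G,\qquad A_{y,i}\le b_iG,\qquad\tr[G^{\alpha-1}A_{y,i}]\le c_i^{\alpha-1}.
\end{equation}
The first inequality follows from $A_yE_{y,i+j}\le A_y$ and $\sum_j\Pi_jG\Pi_j=G$. It implies $A_{y,i}\le|{\cal Y}|G$. Also $A_{y,i}\le\sum_j2^{i+j+1}\Pi_j\le2^{i+1}G$, which gives the second.

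For the third, note that permutations of the $\ell$ tensor factors fix $G$ and permute the operators $A_y$ transitively. The trace is therefore independent of $y$, and by the first inequality it is at most $\tr G^\alpha\le1$. Moreover,
\begin{equation}
\tr[G^{\alpha-1}A_{y,i}]\le\sum_j2^{(j+1)(\alpha-1)}\tr[A_yE_{y,i+j}]\le2^{(1-i)(\alpha-1)}\tr A_y^\alpha\le(2^{1-i}D)^{\alpha-1}.
\end{equation}
This proves Eq.~\eqref{eq:levels}.

By (O3) and Eq.~\eqref{eq:levels}, $\tr A_{y,i}^\alpha\le(b_ic_i)^{\alpha-1}$, which decays geometrically in $|i|$. Hence $\sum_iX_{y,i}$ converges absolutely in the $2\alpha$-norm. Its sum is $A_y^{1/2}$: the two operators have the same blocks $E_{y,j'}(\cdot)\Pi_j$, and both vanish on $\ker G$ and map into the support of $A_y$.

\noindent{\bf Step 2:} Put $a_i=\max\{\min\{1,b_i\},b_i/D\}$. By (O1) and Eq.~\eqref{eq:levels}, the family $y\mapsto a_i^{-1}G^{-1/2}A_{y,i}G^{-1/2}$ is $D$-bounded. For $\bm i\in\mathbb Z^L$, Eq.~\eqref{eq:K} therefore gives
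\begin{equation}
F_{\bm i}\coloneqq\E_{\bm y\in{\cal C}_0}\bigotimes_{j=1}^LA_{y_j,i_j}\le K\Bigl(\prod_ja_{i_j}\Bigr)G^{\otimes L}.
\end{equation}
From (O3) and the trace bound in Eq.~\eqref{eq:levels}, we obtain $\|F_{\bm i}\|_\alpha\le(K\prod_ja_{i_j}c_{i_j})^{1/\alpha'}$.

For operators $Z_{\bm y}$, the quantity $\|\E_{\bm y}Z_{\bm y}^\dagger Z_{\bm y}\|_\alpha^{1/2}$ is the $2\alpha$-norm of the column with entries $|{\cal C}_0|^{-1/2}Z_{\bm y}$, so it obeys the triangle inequality. Expanding $\bigotimes_jA_{y_j}^{1/2}=\sum_{\bm i}\bigotimes_jX_{y_j,i_j}$, we find
\begin{equation}
\Bigl\|\E_{\bm y\in{\cal C}_0}\bigotimes_jA_{y_j}\Bigr\|_\alpha^{1/2}\le\sum_{\bm i}\|F_{\bm i}\|_\alpha^{1/2}\le K^{1/2}\Bigl(\sum_{i\in\mathbb Z}(a_ic_i)^{\frac1{2\alpha'}}\Bigr)^L.
\end{equation}
The definitions give $a_ic_i\le\min\{4,\,2^{i+1},\,2^{1-i}D|{\cal Y}|\}$. The last sum is thus bounded by $O(\ell)$ terms of size at most two and two geometric tails with ratio at most $2^{-1/(2\alpha_0')}$. It is at most $C'\ell$, which proves Eq.~\eqref{eq:transfer}.
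\end{proof}

\begin{lemma}\label{lem:walk}
Let $z_1$ be uniform on $\F_2^s$, and obtain each of $z_2,\ldots,z_t$ from its predecessor by adding an independent uniform entry of a $\lambda$-biased list. If $\alpha\in(1,\infty]$ and the positive operators $F(z)$ satisfy $\|F(z)\|_\alpha\le1$, then
\begin{equation}\label{eq:walk}
\Bigl\|\E\bigotimes_{i=1}^tF(z_i)-\bigl(\E_zF(z)\bigr)^{\otimes t}\Bigr\|_\alpha\le2(t\lambda)^{1/\alpha'}.
\end{equation}
\end{lemma}
\begin{proof}
First let the $F(z)$ be arbitrary contractions. On the vector-valued $L^2$ space over $\F_2^s$, let $M_i$ multiply by $F(z)$ in the $i$-th tensor factor, let $T$ be the transition operator, and let $V$ embed vectors as constant functions. The first expectation is $V^\dagger M_tTM_{t-1}\cdots TM_1V$. The second is obtained by replacing each $T$ by $VV^\dagger$. The characters diagonalize $T$, so $\|T-VV^\dagger\|\le\lambda$. Replacing one factor at a time bounds the operator norm of the difference by $t\lambda$.

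For finite $\alpha$, we may assume by approximation that all $F(z)$ have finite rank. Let $f(\zeta)$ be the difference in Eq.~\eqref{eq:walk} with $F(z)$ replaced by $F(z)^{\alpha\zeta}$, the power being taken on the support. The preceding paragraph gives $\|f(\zeta)\|\le t\lambda$ for $\mathrm{Re}\,\zeta=0$. The triangle inequality gives $\|f(\zeta)\|_1\le2$ for $\mathrm{Re}\,\zeta=1$. The claim follows from (O4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
{\bf Step 0:} We define ${\cal M}_n$. Choose an integer $t$ and then $\delta>0$ such that
\begin{equation}\label{eq:budget}
r+\frac{2\log|{\cal X}|}t+(7+4t\alpha_0')\delta<R.
\end{equation}
Take $n_0$ and ${\cal C}_0$ from Lemma~\ref{lem:coarse}. Write a large admissible $n$ as $tn_1+n_2$, where $n_0$ divides $n_1$ and $0\le n_2<tn_0$. Fix a word $\bm x_*\in{\cal T}_P^{n_2}$, which is empty if $n_2=0$. Let ${\cal C}_1$ be the $(n_1/n_0)$-fold Cartesian power of ${\cal C}_0$. Put
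\begin{equation}
\epsilon=2^{-\delta n},\qquad\lambda=\epsilon^{2\alpha_0'},\qquad s=\lceil2n_1\log|{\cal X}|+3\delta n\rceil,\qquad N=\lceil2^{3\delta n}\rceil.
\end{equation}

We apply Lemma~\ref{lem:sampling}(b) twice. The uniform distribution on ${\cal C}_1$ is at most $|{\cal X}|^{n_1}u_{n_1}$. Hence there are permutations $\tau_z$ of $[n_1]$, indexed by $z\in\F_2^s$, such that the average of its images is within a factor $1\pm\epsilon$ of $u_{n_1}$. Next, by Eq.~\eqref{eq:types}, the distribution of $t$ independent uniform words in ${\cal T}_P^{n_1}$ followed by $\bm x_*$ is at most a polynomial in $n$ times $u_n$. Hence there are permutations $\pi_1,\ldots,\pi_N$ of $[n]$ such that the average of its images is within a factor $1\pm\epsilon$ of $u_n$.

Take a $\lambda$-biased list in $\F_2^s$ from Lemma~\ref{lem:sampling}(a). The codebook ${\cal M}_n$ contains the word
\begin{equation}
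\pi_i\bigl(\tau_{z_1}(\bm x_1),\ldots,\tau_{z_t}(\bm x_t),\bm x_*\bigr)
\end{equation}
for each $i\in[N]$, each choice of $\bm x_1,\ldots,\bm x_t\in{\cal C}_1$, and each walk $z_1,\ldots,z_t$ as in Lemma~\ref{lem:walk}.

\noindent{\bf Step 1:} We check the rate. We have $|{\cal M}_n|=N|{\cal C}_1|^t2^s(\lceil2/\lambda^2\rceil s)^{t-1}$. Its logarithm is at most $n$ times the left-hand side of Eq.~\eqref{eq:budget}, plus $O(\log n)$. Thus $|{\cal M}_n|\le2^{nR}$ for large $n$.

\noindent{\bf Step 2:} We bound the error. Let $\mu$ be the distribution of the codeword when the walk is replaced by independent uniform points. The operator $F(z)=\E_{\bm x\in{\cal C}_1}B_{\tau_z(\bm x)}$ is unitarily equivalent to a tensor power of $\E_{\bm x\in{\cal C}_0}B_{\bm x}$, so $\|F(z)\|_\alpha\le2^{\delta n_1}$. Since $\alpha'\le\alpha_0'$, we have $\lambda^{1/\alpha'}\le\epsilon^2$. Lemma~\ref{lem:walk}, applied for each $\pi_i$, gives
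\begin{equation}
\Bigl\|\E_{\bm x\in{\cal M}_n}B_{\bm x}-\sum_{\bm x}\mu(\bm x)B_{\bm x}\Bigr\|_\alpha\le2t\epsilon^2\,2^{\delta n}\,2^{n_2r}=O(\epsilon).
\end{equation}
By the choice of the permutations, $(1-\epsilon)^{t+1}u_n\le\mu\le(1+\epsilon)^{t+1}u_n$. Therefore $\sum_{\bm x}(\mu-u_n)(\bm x)B_{\bm x}$ is a difference of two positive operators, each at most $O(\epsilon)\,\E_{\bm x\in{\cal T}_P^n}B_{\bm x}$. With Eq.~\eqref{eq:basic}, we obtain
\begin{equation}
\Delta_\alpha({\cal M}_n,W)=O\bigl((n+1)^{|{\cal X}|}2^{-\delta n}\bigr).
\end{equation}
None of the implied constants depends on $W$ or $\alpha$, so the theorem holds with $c=\delta/2$.
\end{proof}

\begin{corollary}\label{cor:threshold}
For $P$ as in Theorem~\ref{theo:main} and $R>0$, there is one sequence of codebooks with $\limsup_n\frac1n\log|{\cal M}_n|\le R$ such that, for every c-q channel $W$ and every $\alpha\in(1,\infty]$,
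\begin{equation}
\lim_{n\to\infty}\Delta_\alpha({\cal M}_n,W)=\begin{cases}0&\text{if }R_\alpha(W)\le R,\\ \infty&\text{if }R_\alpha(W)>R.\end{cases}
\end{equation}
Here $n$ runs over admissible lengths. In particular, the trace-norm error vanishes whenever $I(X:B)<R$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo:main} with $(r,R,\alpha_0)$ replaced by $(R,R+1/i,1+1/i)$, and let $i$ tend to infinity slowly enough with $n$ that the error bound is at most $1/i$. The second case follows from Theorem~\ref{theo:lower}(a).
\end{proof}

\section{Universal private channel coding}\label{sec:private}
Consider a channel with outputs at a receiver $B$ and an eavesdropper $E$, and with marginals $W_B$ and $W_E$. To send message $j$, the encoder picks a uniform word from a codebook ${\cal K}_n^j$. At $\alpha=\infty$, the next theorem gives the operator inequality~\eqref{eq:order} for the eavesdropper's state under every message.

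\begin{theorem}\label{theo:private}
Let $P$ and $\alpha_0$ be as in Theorem~\ref{theo:main}, let $0<r<R_E<R_B$, and let $d_B<\infty$. There are $c>0$ and, for large admissible $n$, codes with $\lfloor2^{n(R_B-R_E)}\rfloor$ messages and $|{\cal K}_n^j|\le2^{nR_E}$ that depend only on these parameters and have the following properties.
\begin{itemize}
\item (Correctness) If $W_B$ has output dimension $d_B$ and $I(X:B)>R_B$, the average decoding error tends to zero.
\item (Secrecy) If $\alpha\in[\alpha_0,\infty]$ and $R_\alpha(W_E)\le r$, then $\Delta_\alpha({\cal K}_n^j,W_E)\le2^{-cn}$ for every message $j$, whatever the dimension of $E$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Step 0:} We recall the universal tests of Ref.~\cite{Hayashi2009}; see also Secs.~II\,A and~V of Ref.~\cite{MHH}. Given $C_n>0$, there are channel-independent states $\sigma_{\bm x}$, $\sigma_{U,n}$ and projections $\Pi_{\bm x}$ such that, for $\bm x\in{\cal T}_P^n$ and $s\in(0,1)$,
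\begin{gather}
W_B^{\otimes n}(\bm x)\le q(n)\sigma_{\bm x},\qquad\E_{\bm x\in{\cal T}_P^n}\sigma_{\bm x}\le q(n)\sigma_{U,n},\qquad\tr[\sigma_{U,n}\Pi_{\bm x}]\le C_n^{-1},\label{eq:univ}\\
\tr[W_B^{\otimes n}(\bm x)(I-\Pi_{\bm x})]\le q(n)C_n^s2^{-nsI_{1-s}(X:B)}.\label{eq:miss}
\end{gather}
Here $q$ is a polynomial that depends only on $|{\cal X}|$ and $d_B$, and the Petz--R\'enyi information $I_{1-s}(X:B)$ tends to $I(X:B)$ as $s\to0$. We take $C_n=2^{nR_B+\sqrt n}$. If $I(X:B)>R_B$, the right-hand side of Eq.~\eqref{eq:miss} then tends to zero for small $s$.

\noindent{\bf Step 1:} Take ${\cal M}_n$ from Theorem~\ref{theo:main} with rate $R_E$, and put ${\cal K}_n^j=\pi_j({\cal M}_n)$ for permutations $\pi_j$. Secrecy holds for any choice of them, because $\Delta_\alpha$ is invariant under permutations of the coordinates. Let $S_j=\sum_{\bm x\in{\cal K}_n^j}\Pi_{\bm x}$ and
\begin{equation}
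Z=\E_j\,\E_{\bm x\in{\cal K}_n^j}\sum_{j'\ne j}\tr[\sigma_{\bm x}S_{j'}].
\end{equation}
For independent uniform $\pi_j$, Eq.~\eqref{eq:univ} shows that the mean of $Z$ is at most $q(n)2^{-\sqrt n}$. Fix permutations that meet this bound. The choice does not involve the channel.

\noindent{\bf Step 2:} Let $T_j=\{S_j>1/n\}$. Then $T_j\le nS_j$, and $\|(I-T_j)\Pi_{\bm x}\|^2\le1/n$ for $\bm x\in{\cal K}_n^j$ because $\Pi_{\bm x}\le S_j$. Writing $\rho=W_B^{\otimes n}(\bm x)$, we deduce that
\begin{equation}
\tr[\rho(I-T_j)]\le2/n+2\tr[\rho(I-\Pi_{\bm x})]\to0.
\end{equation}
Decode with the square-root measurement of the projections $T_j$. By the Hayashi--Nagaoka inequality~\cite{HN}, the error on $\bm x\in{\cal K}_n^j$ is at most $2\tr[\rho(I-T_j)]+4\sum_{j'\ne j}\tr[\rho T_{j'}]$. The average of the second term is at most $4nq(n)Z$, which also tends to zero.
\end{proof}

\section{Discussion}
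We have shown that the dimension-free universality found in Ref.~\cite{MHH} extends to every R\'enyi order above one, including the operator inequality, at the rate that is needed even for a known channel. The spectral gap accounts for this up to order two. Beyond order two, our codebooks rely instead on list recovery against operator-valued tests.

Three questions remain open. First, our exponent $c$ is small and the required length is very large; the optimal universal exponent for $\alpha>2$ is not determined here. Second, Theorem~\ref{theo:lower}(b) shows only that the spectral condition is insufficient. We do not know whether a uniformly random codebook satisfies Theorem~\ref{theo:main} at $\alpha=\infty$ simultaneously in all dimensions. Third, our converse concerns resolvability alone, and we have not shown that the message rate in Theorem~\ref{theo:private} is optimal.

\end{document}
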